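# A Short Proof of Convergence From Generic Initial Points for Noiseless Deflationary Separation of Bounded Magnitude Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Erdogan proved that a deflationary subgradient algorithm for bounded magnitude sources converges to a perfect separator, provided that the data window attains the ensemble peak of every output and each initial overall mapping has a single peak. The setting is ideal: there is no noise, whitening is exact, and each deflation phase is run to its limit. In this paper, we give a shorter proof under the same assumptions. When the normalization step is left out of the analysis, the gap between the two largest magnitudes of the overall mapping stays constant, while the smaller of the two decays geometrically. Convergence follows at once, with a geometric rate that does not depend on the initial point.**

***Index Terms*—Blind source separation (BSS), bounded component analysis, deflation, global convergence, subgradient.**

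## I. Introduction

Digital communication signals take their values in a bounded set, and this fact can be used to recover them from their mixtures. Pham [2] derived a range-based separation criterion from order statistics, and Vrins *et al.* [3] showed that the minimum-range criterion has no spurious optima. In [4], Erdogan proposed minimizing the infinity norm of the separator output and showed that the global minimizers are perfect separators.

In [1], Erdogan combined this criterion with deflation [5] and a Polyak-type step size [6]. The main result of [1] is that the resulting algorithm converges to a perfect separator in the ideal setting, given a sufficiently rich data window and single-peak initial mappings. The proof follows the ratio $\rho$ of the two largest magnitudes in the overall mapping. It derives a nonlinear recursion for $\rho$, bounds the growth factor from below by a function $\gamma(\rho)$, and differentiates $\gamma$ to show that the growth does not die out [1, Eqs. (55)–(76)].

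We know of no other proof of this result. Later work on bounded sources characterizes the stationary points of algorithms that extract all sources simultaneously [7], [8]. In dictionary learning, Bai *et al.* [9] use regions defined by the same peak ratio to analyze a subgradient method with a different cost and step size. Chen *et al.* [10] show that a proximal point method, applied to the support function of a polytope on the sphere, reaches a critical point in finitely many steps. These results concern other algorithms.

In this paper, we follow the *difference* of the two peaks instead of their ratio. The update commutes with positive scaling, so normalization can be postponed, and the difference is then exactly conserved. The ratio recursion, the function $\gamma$ and its derivative are no longer needed. One two-sided bound on the step size completes the proof.

Three ingredients come from [1] and are proved again below: the passage to real coordinates, the upper bound on the step, and the observation that one update lowers both peaks equally. Postponing normalization is a familiar device in the analysis of the power method and of Oja's algorithm [11], [12]. Our contribution is to combine them into a conserved quantity, after which a crude lower bound on the step is enough.

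Section II describes the setup, and Section III recalls the algorithm. Section IV contains the convergence theorem and its proof. Section V gives a small example, and Section VI concludes.

## II. Blind Source Separation Setup for Bounded Magnitude Sources

We use the setup of [1].

- The sources $s_1,\dots,s_p$ are independent and complex, with zero mean and unit variance. Their real and imaginary parts lie in $[-M,M]$, where $M$ is known. The corners $\pm M\pm jM$ belong to the support of each source.
- The mixtures are noiseless and exactly whitened. Thus we observe $\mathbf x(n)=\mathbf C\mathbf s(n)$ for $n=0,\dots,\Omega-1$, where $\mathbf C$ is an unknown $p\times p$ unitary matrix.
- A vector $\boldsymbol\theta\in\mathbb C^p$ produces the output $\boldsymbol\theta^T\mathbf x(n)$, and its cost is

$$f(\boldsymbol\theta)=\max_{0\le n<\Omega}\left|\operatorname{Re}\{\boldsymbol\theta^T\mathbf x(n)\}\right|. \tag{1}$$

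Let $\mathbf c_1,\dots,\mathbf c_p$ be the columns of the conjugate matrix $\bar{\mathbf C}$. The $2p$ vectors $\mathbf c_m,\ j\mathbf c_m$ form an orthonormal basis of $\mathbb C^p$ for the real inner product $\langle\mathbf v,\mathbf w\rangle=\operatorname{Re}\{\mathbf v^H\mathbf w\}$. The word *coordinates* always refers to this basis.

The coordinate vector $\mathbf g$ of $\boldsymbol\theta$ lists the real and imaginary parts of the overall mapping $\boldsymbol\theta^T\mathbf C$. The coordinates of $\bar{\mathbf x}(n)$ are the numbers $\operatorname{Re}s_m(n)$ and $-\operatorname{Im}s_m(n)$, which lie in $[-M,M]$. Since

$$\operatorname{Re}\{\boldsymbol\theta^T\mathbf x(n)\}=\langle\boldsymbol\theta,\bar{\mathbf x}(n)\rangle, \tag{2}$$

the ensemble supremum of the real output magnitude is $M\|\mathbf g\|_1$. The first assumption of [1] is that the window attains this supremum.

**(A1) Rich window.** For every $\boldsymbol\theta$, we have $f(\boldsymbol\theta)=M\|\mathbf g\|_1$.

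We call the signed basis vectors $\pm\mathbf c_m,\ \pm j\mathbf c_m$ *perfect extractors*, because their outputs are $\pm s_m,\ \pm js_m$. A *perfect separator* is a unitary matrix $\boldsymbol\Theta=[\boldsymbol\Theta_1\ \cdots\ \boldsymbol\Theta_p]$ whose columns are perfect extractors. It recovers all sources up to a permutation and rotations by multiples of $\pi/2$.

*Theorem 1 ([4]):* Under (A1), the unitary matrices that minimize $\max_k f(\boldsymbol\Theta_k)$ are exactly the perfect separators.

*Proof:* A unit vector has cost $M\|\mathbf g\|_1\ge M\|\mathbf g\|_2=M$, with equality if and only if it has just one nonzero coordinate. The matrix $\bar{\mathbf C}$ attains this bound in every column. ∎

## III. Deflationary Adaptive Algorithm

The algorithm of [1] finds the columns of $\boldsymbol\Theta$ one at a time. In phase $k$, let

$$\mathbf V=\mathbf I-\sum_{l<k}\boldsymbol\Theta_l\boldsymbol\Theta_l^H$$

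be the projection onto the orthogonal complement of the columns already found. The phase starts from a unit vector $\boldsymbol\theta^{(0)}$ in the range of $\mathbf V$.

Given $\boldsymbol\theta=\boldsymbol\theta^{(i)}$, choose any index $n$ that attains the maximum in (1), and let $\sigma$ be the sign of $\operatorname{Re}\{\boldsymbol\theta^T\mathbf x(n)\}$. The next iterate is

$$\boldsymbol\theta^{(i+1)}=\frac{\boldsymbol\theta-\mu\sigma\mathbf V\bar{\mathbf x}(n)}{\|\boldsymbol\theta-\mu\sigma\mathbf V\bar{\mathbf x}(n)\|_2},\qquad \mu=\frac{f(\boldsymbol\theta)-M}{2\|\mathbf V\bar{\mathbf x}(n)\|_2^2}. \tag{3}$$

As in the analysis of [1], the column $\boldsymbol\Theta_k$ is the limit of these iterates. The second assumption of [1] concerns the initial points.

**(A2) Single peak.** In each phase, the two largest coordinate magnitudes $a_0\ge b_0$ of $\boldsymbol\theta^{(0)}$ satisfy $a_0>b_0$.

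## IV. Convergence Analysis of the Deflationary Algorithm

*Theorem 2:* In the setup of Section II, assume (A1) and (A2). Then each phase $k=1,\dots,p$ is well defined and converges to a perfect extractor $\boldsymbol\Theta_k$, however the maximizing indices are chosen. With $d=2(p-k+1)$,

$$\|\boldsymbol\theta^{(i)}-\boldsymbol\Theta_k\|_2\le\frac{\sqrt d\,b_0}{a_0-b_0}\left(1-\frac1{4d}\right)^i. \tag{4}$$

The resulting matrix $\boldsymbol\Theta$ is a perfect separator, and hence a global minimizer.

*Proof:* We use induction on $k$. If the earlier columns are orthonormal perfect extractors, then $\mathbf V$ sets the $2(k-1)$ coordinates of the extracted sources to zero and keeps the other $d$. The iterates stay in the range of $\mathbf V$, so we work with these $d$ coordinates only.

*1) Removing the normalization.* Let $\mathbf g$ and $M\mathbf u$ be the coordinate vectors of $\boldsymbol\theta$ and $\sigma\mathbf V\bar{\mathbf x}(n)$. Then $|u_l|\le1$ for all $l$, and (2) and (A1) give $\mathbf u^T\mathbf g=\|\mathbf g\|_1$. Hence $u_l=\operatorname{sign}g_l$ whenever $g_l\ne0$. Since $\|\mathbf g\|_2=1$, the update (3) applies the map

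$$\mathbf h\mapsto\mathbf h^+=\mathbf h-t\mathbf u,\qquad t=\frac{\|\mathbf h\|_1-\|\mathbf h\|_2}{2\|\mathbf u\|_2^2} \tag{5}$$

to $\mathbf h=\mathbf g$ and normalizes the result.

For a given $\mathbf u$, this map commutes with multiplication by positive scalars. We may therefore run (5) from $\mathbf h^{(0)}=\mathbf g^{(0)}$ without normalizing, using the vectors $\mathbf u$ chosen by the algorithm. Then $\mathbf g^{(i)}=\mathbf h^{(i)}/\|\mathbf h^{(i)}\|_2$ as long as $\mathbf h^{(i)}\ne\mathbf 0$.

*2) Bounding the step.* Reorder the basis vectors and change their signs so that $h_1^{(0)}=a_0$. Write

$$a=h_1,\qquad b=\max_{l\ge2}|h_l|,\qquad r=\sum_{l\ge2}|h_l|,$$

and suppose that $a>0$ and $a\ge b$, as is true initially. Then $\|\mathbf h\|_1=a+r$ and $a^2\le\|\mathbf h\|_2^2\le a^2+ar\le(a+r/2)^2$. Therefore

$$\frac b2\le\frac r2\le\|\mathbf h\|_1-\|\mathbf h\|_2\le r\le b\,\|\mathbf u\|_2^2,$$

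where the last inequality holds because $u_l^2=1$ whenever $h_l\neq0$. Since $1\le\|\mathbf u\|_2^2\le d$, we obtain

$$\frac b{4d}\le t\le\frac b2. \tag{6}$$

*3) The conserved gap.* The update moves every nonzero entry a distance $t$ toward zero, possibly past it, and moves every zero entry by at most $t$. For $l\ge2$ we thus have $|h_l^+|\le\max(b-t,\,t)=b-t$, with equality when $|h_l|=b$. Hence

$$a^+=a-t,\qquad b^+=b-t. \tag{7}$$

In particular $a^+\ge a/2>0$ and $a^+\ge b^+$. So $\mathbf h^+\ne\mathbf 0$, and (6) and (7) hold at every iteration. They give

$$a_i-b_i=a_0-b_0,\qquad b_i\le\left(1-\frac1{4d}\right)^ib_0. \tag{8}$$

Thus $\mathbf h^{(i)}\to(a_0-b_0,0,\dots,0)$, which is nonzero by (A2). It follows that $\boldsymbol\theta^{(i)}$ tends to the first basis vector, a perfect extractor of a new source. The distance between these two unit vectors is at most the tangent of their angle, which is at most $\sqrt d\,b_i/a_i$. Together with (8), this gives (4) and completes the induction. Global optimality follows from Theorem 1. ∎

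The following remarks are not needed for the proof. They recover the supplementary statements in the analysis of [1].

*Remark 1 (The single-peak condition):* The initial points that violate (A2) lie in finitely many hyperplanes $g_l=\pm g_{l'}$. They form a null set of the sphere, and an arbitrarily small perturbation can remove the tie.

In [1], each phase is initialized along the first column of $\mathbf V$. The coordinates of this column are the real and imaginary parts of the first row of $\mathbf C$, with those of the extracted sources set to zero. If these $2p$ numbers have distinct magnitudes, then the column is nonzero and (A2) holds in every phase. For a uniformly distributed unitary $\mathbf C$, the first row is uniform on the sphere, so this happens with probability one.

The condition is also necessary. The derivation of (8) used only $a_0>0$ and $a_0\ge b_0$. If $a_0=b_0$, then $a_i=b_i$ for all $i$, and the iterates cannot approach a perfect extractor.

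*Remark 2 (The last column):* After $p-1$ phases, $\mathbf V=\mathbf c_m\mathbf c_m^H$, where $m$ is the remaining source. Any nonzero column of $\mathbf V$, once normalized, therefore extracts $s_m$ up to a rotation. This is the shortcut used in [1]. Running phase $p$ reduces the rotation to a multiple of $\pi/2$.

*Remark 3 (The peak ratio):* Suppose $a_0>b_0>0$. By (6) and (7), $b_i$ is positive and strictly decreasing. The ratio $\rho_i=a_i/b_i=1+(a_0-b_0)/b_i$ therefore increases strictly to infinity.

The specific bound of [1, Eq. (75)] also follows. The triangle inequality $\|\mathbf h\|_2\le\sqrt{a^2+b^2}+(r-b)$, used as in [1], sharpens the left side of (6) to $t\ge\kappa(\rho)b$, where

$$\kappa(\rho)=\frac{1+\rho-\sqrt{1+\rho^2}}{2d}=\frac1{2d}\left(1-\frac1{\rho+\sqrt{1+\rho^2}}\right).$$

The second form shows that $\kappa$ is increasing. With $q=1/(1-\kappa(\rho_0))$, we get $b_i\le q^{-i}b_0$. Convexity of $x\mapsto x^i$ for $x>0$ then gives

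$$\rho_i\ge1+(\rho_0-1)q^i\ge\rho_0\left(\frac1{\rho_0}+\Big(1-\frac1{\rho_0}\Big)q\right)^i=\rho_0\,\gamma(\rho_0)^i.$$

Here $\gamma(\rho)=(1-\kappa(\rho)/\rho)/(1-\kappa(\rho))$ is the growth factor of [1]. Note that $\gamma(\rho_0)\to1$ as $\rho_0\to1$, whereas the factor $1-1/(4d)$ in (4) does not depend on the initial point.

## V. Numerical Example

Consider the first phase for $p=2$ sources, with initial coordinates $(14,10,8,1)/19$. Table I lists the first iterates of (5), scaled by 19 and rounded to three decimals.

**TABLE I.** Unnormalized iterates

| $i$ | $h_1$ | $h_2$ | $h_3$ | $h_4$ | $t$ | $a_i/b_i$ | $a_i-b_i$ |
|---|---|---|---|---|---|---|---|
| 0 | 14.000 | 10.000 | 8.000 | 1.000 | 1.750 | 1.400 | 4 |
| 1 | 12.250 | 8.250 | 6.250 | −0.750 | 1.431 | 1.485 | 4 |
| 2 | 10.819 | 6.819 | 4.819 | 0.681 | 1.182 | 1.587 | 4 |
| 3 | 9.637 | 5.637 | 3.637 | −0.501 | 0.958 | 1.710 | 4 |

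The smallest entry crosses zero in each of these steps, but it never overtakes the second peak. The ratio changes nonlinearly, while the gap stays equal to 4. By (8), the limit is $(4,0,0,0)$.

## VI. Conclusion

We gave a short proof of the convergence theorem of [1], under the same rich-window and single-peak assumptions. Without normalization, each update lowers the two largest magnitudes by the same amount, and this amount is at least a fixed fraction of the smaller one. Only their initial gap survives in the limit. As in [1], the result concerns noiseless, exactly whitened mixtures and exact deflation. It does not address the errors that accumulate when phases are stopped after finitely many iterations.
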